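# Minimum-Norm Deep Linear Networks Have Minimum Rank for Almost Every Target, and Full Rank for Some

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep linear network can fit a set of linear measurements with many different matrices, and weight decay is understood to favor those of low rank. Does enough depth make it select a matrix of *exactly* the lowest rank? At depth $L$, weight decay minimizes the Schatten-$2/L$ quasinorm, so this is the matrix version of the equivalence between $\ell^p$ and $\ell^0$ minimization. That equivalence holds for every linear system, whereas its known matrix analogues need strong assumptions on the measurements. We settle the general question. For every measurement operator and almost every target of any given rank, all minimum-norm networks beyond a finite depth have minimum rank. The same holds for all data of minimum rank one in matrix sensing, and of minimum rank at most two in matrix completion. Both thresholds are sharp. We give an $n\times n$ sensing problem for which depth two finds the minimum rank $2$, while every depth $L\ge4n^3$ finds only invertible matrices. We also give a completion problem of minimum rank $3$ for which all large depths find rank $\Omega(n)$. In every problem, failure at large depth forces the learned matrix to grow exponentially with $L$.

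## 1 Introduction

Deep matrix factorization is a standard model for studying how depth affects what a network learns. One fits linear measurements of an unknown matrix by a product $W_L\cdots W_1$, and asks which of the many fitting matrices is chosen. In this work the choice is made by weight decay: we study the interpolating networks of least squared parameter norm. The cost per layer of representing a matrix $X$ is then $\sum_i\sigma_i(X)^{2/L}$, which tends to $\operatorname{rank}X$ as $L\to\infty$. This limit is the usual reason for describing deep weight decay as a form of rank minimization.

The limit, however, concerns one fixed matrix, and the minimizer changes with $L$. For vectors this causes no trouble. Minimizers of the $\ell^p$ quasinorm on an affine space lie in a finite set that does not depend on $p$, so they are sparsest solutions once $p$ is small. Matrices admit no such reduction, because singular vectors vary continuously. To our knowledge, it has remained open whether the equivalence holds for arbitrary linear measurements, or for arbitrary patterns of observed entries. We answer both questions, as follows.

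1. **Exact rank minimization at finite depth.** In Section 3 we show that at large depth, every minimum-norm solution either has minimum rank or is exponentially large in $L$. We exclude the second case for almost every target under every measurement operator. We also exclude it for all sensing problems of minimum rank one, and all completion problems of minimum rank at most two.

2. **The depth that is required.** In these cases, depth $B^{O(1)}2^{O(n^4)}$ suffices for $n\times n$ problems with $B$-bit integer data. Depth $2^{\Omega(n)}$ can be necessary, even for rank-two completion with observed entries in $\{-1,0,1,2\}$.

3. **Depth can maximize rank.** In Section 4 we show that the equivalence fails at the very next rank in both settings. For sensing, the learned rank can be $n$ when the minimum is $2$. For completion, it can be $\Omega(n)$ when the minimum is $3$. The optimal cost per layer need not converge to the minimum rank, or to an integer.

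## 2 Related work

**Equivalence of $\ell^p$ and $\ell^0$ minimization:** Fung and Mangasarian (2011) and Peng et al. (2015) showed that $\ell^p$ minimization under linear constraints yields sparsest solutions for small, data-dependent $p$. They use the fact that a concave function on a polytope is minimized at a vertex. This is the case of our problem in which all feasible matrices are diagonal.

**Schatten-$p$ recovery under assumptions on the measurements:** The closest earlier results give restricted isometry or null-space conditions under which Schatten-$p$ minimization recovers every matrix of rank $r$ (Oymak et al., 2011; Malek-Mohammadi et al., 2015; Yue and So, 2016; Foucart, 2018). Such a guarantee requires that the kernel of the measurements contain no nonzero matrix of rank at most $2r$. This fails in matrix completion as soon as one entry is unobserved. The classical guarantees for completion concern $p=1$, and assume incoherence and random sampling (Candès and Recht, 2009). Our positive results allow any measurements.

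**Low-rank bias of deep networks:** The Schatten formula for the cost of a deep factorization appears in Shang et al. (2020) and Dai et al. (2021). Wang et al. (2023) use it to explain low-rank bias, and Kamber and Parhi (2026) use it to study uniqueness of regularized solutions. Nonlinear analogues are studied by Timor et al. (2023), Jacot (2023), and Ongie and Parhi (2026). A separate literature considers gradient descent without a penalty (Arora et al., 2019). There, Razin and Cohen (2020) give a completion problem on which gradient flow diverges while approaching a lower rank. The minimum-norm solutions of their example are bounded and have minimum rank. In ours, the minimum-norm solutions themselves diverge.

**Tools from algebraic geometry and complexity:** Łojasiewicz inequalities are a classical route to exact penalties on compact sets (Warga, 1992; Luo et al., 1996). We adapt that idea to unbounded sets, where it has a real obstruction: data can be approximable at a rank at which they cannot be fitted (see Gillis and Glineur, 2011). Our completion example encodes arithmetic in a low-rank constraint, a familiar device in hardness proofs (e.g., Shitov, 2016). Here the encoding must also control completions of higher rank.

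## 3 When depth minimizes rank

Let $\mathcal A$ be a linear map on $\mathbb R^{n\times n}$, and suppose that $\mathcal F:=\{X:\mathcal A(X)=y\}$ is non-empty. We call this general setting *matrix sensing*. In *matrix completion*, $\mathcal A$ returns a subset of the entries. For $L\ge2$ and hidden widths at least $n$, consider

$$\min_{W_1,\dots,W_L}\ \frac1L\sum_{l=1}^L\|W_l\|_F^2\quad\text{subject to } W_L\cdots W_1\in\mathcal F. \tag{1}$$

A *depth-$L$ solution* is the product $W_L\cdots W_1$ at a global minimizer of (1). We compare its rank with

$$r:=\min_{X\in\mathcal F}\operatorname{rank}X. \tag{2}$$

If $y=0$, then $X=0$ is the only solution of either problem, so the proofs assume $r\ge1$.

### 3.1 Reformulation of (1)

Write $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ for the singular values, and let $S_p(X):=\sum_i\sigma_i(X)^p$. Throughout, $p:=2/L$.

**Proposition 3.1** (Shang et al., 2020; Dai et al., 2021). *The minimum of $\frac1L\sum_l\|W_l\|_F^2$ over all factorizations $X=W_L\cdots W_1$ equals $S_p(X)$.*

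The depth-$L$ solutions are therefore the minimizers of $S_p$ on $\mathcal F$. They exist because $S_p$ is continuous and coercive. We denote the optimal value by $S_p^*$.

### 3.2 Minimum rank or exponential growth

Our first result holds for all data.

**Theorem 3.1.** *There is a constant $\Lambda=\Lambda(\mathcal F)$ such that, for all $L\ge\Lambda$, every depth-$L$ solution $X$ satisfies*

$$\operatorname{rank}X=r\qquad\text{or}\qquad\sigma_1(X)>e^{L/\Lambda}.$$

The proof is in Appendix A.1.2. Suppose a solution of moderate size has a surplus singular value $\eta=\sigma_{r+1}>0$. It pays at least $\eta^p$ for it. A Łojasiewicz inequality lets us move to a feasible matrix of rank $r$, while raising the cost of the other singular values by less than $\eta^\alpha$. The exponent $\alpha>0$ does not depend on $p$, so the move is an improvement once $p\le\alpha$.

### 3.3 Exact recovery and the required depth

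The second alternative of Theorem 3.1 can usually be excluded.

**Theorem 3.2.** *In each of the following cases, there is a finite $L^*$ such that every depth-$L$ solution has rank $r$ for all $L\ge L^*$:*

1. *$\mathcal A$ is arbitrary and $r\le1$.*
2. *$\mathcal A$ is a completion operator and $r\le2$.*
3. *$\mathcal A$ and $k\le n$ are arbitrary, and $y=\mathcal A(UV^\top)$, where $(U,V)\in\mathbb R^{n\times k}\times\mathbb R^{n\times k}$ lies outside a Lebesgue null set depending only on $\mathcal A$ and $k$.*

*If in addition $\mathcal A$ and $y$ are given by $B$-bit integers, one can take $L^*\le B^{O(1)}2^{O(n^4)}$.*

**Corollary 3.2.1.** *Fix $\mathcal A$ and $k$. For almost every target $UV^\top$, if the target is the only matrix of rank at most $k$ consistent with its measurements, then it is the only depth-$L$ solution for all large $L$.*

In words, on generic targets a finite depth recovers everything that rank minimization recovers. For completion, this applies to every pattern that identifies a generic rank-$k$ matrix (see Király et al., 2015), with no incoherence assumption and no additional observations.

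The proof of Theorem 3.2, in Appendix A.1.3, shows that $\sigma_1\cdots\sigma_r$ is bounded away from zero on $\mathcal F$ in all three cases. Solutions then have norm $e^{O(\sqrt L)}$, and Theorem 3.1 applies. An exponential dependence on $n$ is unavoidable, as we show in Appendix A.2.4.

**Proposition 3.2.** *For every $m\ge1$ and $n=3m+6$, there is an $n\times n$ completion problem with observed entries in $\{-1,0,1,2\}$ and $r=2$, for which no depth-$L$ solution has rank $2$ when $2\le L\le2^m/\log_2(2n)$.*

## 4 When depth does not minimize rank

We now show that cases 1 and 2 of Theorem 3.2 cannot be extended, and hence that the null set in case 3 cannot be removed.

### 4.1 Full rank in matrix sensing

Consider the affine space of Hankel matrices

$$\mathcal H_n:=\big\{(h_{i+j})_{0\le i,j<n}\ :\ h_1=1,\ \ h_k=0\text{ for all }k\ge n\big\}. \tag{3}$$

Minimizing Hankel rank is the standard way to look for a linear system of least order (Fazel et al., 2003). Here the system has an impulse response of length at most $n$, one coefficient of which is known. A matrix in $\mathcal H_n$ has rank $1+\max\{k:h_k\ne0\}$, so $r=2$.

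**Theorem 4.1.** *Let $n\ge7$ and $\mathcal F=\mathcal H_n$. Every depth-$2$ solution has rank $2$. For every $L\ge4n^3$, every depth-$L$ solution has rank $n$. Moreover,*

$$\lim_{p\downarrow0}S_p^*=\rho_n:=n\,(n-1)^{2/n-1}\in(1,2).$$

The proof is in Appendix A.2.1. The truncated geometric sequence $h_k=s^{k-1}$, for $k<n$, gives one singular value of order $1/s$ and $n-1$ others of order at most $s^{n-1}$. If $s$ shrinks with $p$ so that $T=s^{-p}$ stays fixed, the limiting cost is at most $T+(n-1)T^{-(n-1)}$. The minimum over $T$ is $\rho_n$, which is less than the cost of any feasible rank-two matrix. A Newton polygon argument shows that no matrix of rank below $n$ does as well.

**Remark 1.** The surplus singular values are exponentially small in $L$, since $\sigma_2^p\le S_p^*/2\to\rho_n/2<1$. Rounding them away leaves a rank-one matrix that nearly fits the data. It does not recover a target: by Theorem 3.1, the solution is exponentially far from every fixed matrix.

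**Remark 2.** The limiting cost can be far below the minimum rank. Replace $h_1=1$ in (3) by $h_{r-1}=1$, so that the minimum rank is $r$. The sequence $h_k=s^{k-r+1}$, with $s^{-p}=n^{2/(n-r+1)}$, gives

$$\limsup_{p\downarrow0}S_p^*\le n^{2(r-1)/(n-r+1)}+1/n.$$

The right side tends to $1$ as $n\to\infty$ whenever $r=o(n/\log n)$.

### 4.2 Linear rank in matrix completion

The space (3) ties different entries together, which completion constraints cannot do. The failure nevertheless persists.

**Theorem 4.2.** *For every sufficiently large $n$, there is an $n\times n$ completion problem such that:*

1. *The minimum rank is $3$, and it is attained by a matrix with entries in $\{-1,0,1\}$.*
2. *For all sufficiently large $L$, every depth-$L$ solution has rank at least $n/700$.*

The proof is in Appendices A.2.2 and A.2.3. The observations force any completion that is nearly of rank two to compute high powers of a nonzero number $s$. A triangular block of observations then asks certain products of these powers to vanish. The cheapest response is to make $s$ small and accept a small error of high rank. We show that a completion of low rank must incur larger errors along the edge of the triangle, and that these cost more.

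Appending a fully specified identity block extends Theorems 4.1 and 4.2 to every larger minimum rank.

**Remark 3.** Both rank lower bounds hold for the penalized objective $\|\mathcal A(W_L\cdots W_1)-y\|^2+\lambda\sum_l\|W_l\|_F^2$, when $\lambda$ is small enough depending on $L$. As $\lambda\downarrow0$, its minimizers stay bounded and accumulate only at minimizers of (1), and rank is lower semicontinuous.

## 5 Conclusion and Discussion

We have determined the extent to which the $\ell^p$–$\ell^0$ equivalence carries over to deep linear networks. It holds for almost every target under any measurements. It holds for all data exactly up to rank one in sensing, and up to rank two in completion. Beyond those thresholds, the learned rank can be linear in the dimension. Failure at large depth always comes with exponential growth of the learned matrix, even though the parameter norm per layer stays bounded.

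Our results concern global minimizers, and do not say which solutions gradient descent reaches. The worst-case depth in Theorem 3.2 is located only between $2^{\Omega(n)}$ and $2^{O(n^4)}$ for data of bounded bit length. It would also be interesting to know whether the counterexamples retain rank $\Omega(n)$ at a depth independent of $n$.

## A Proofs of main results

We use three standard facts without comment. Singular values are $1$-Lipschitz in the operator norm. They do not increase on passing to a submatrix. Every $k\times k$ minor has modulus at most $\sigma_1\cdots\sigma_k$.

### A.1 Positive results

#### A.1.1 Auxiliary lemma: a Łojasiewicz inequality on growing balls

Let $\Delta:=\inf_{X\in\mathcal F}\sigma_1(X)\cdots\sigma_r(X)$.

**Lemma A.1.** *There is $D\ge1$ with the following properties.*

- (a) *Let $0\le k<n$ and $R\ge e^D$. If $X\in\mathcal F$ has $\sigma_1(X)\le R$ and $\sigma_{k+1}(X)\le R^{-D}$, then some $Y\in\mathcal F$ of rank at most $k$ has $\|X-Y\|_F<1/R$.*
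- (b) *Some $X_0\in\mathcal F$ of rank $r$ has $\sigma_1(X_0)\le e^D$.*
- (c) *If $\Delta>0$, then $\Delta\ge e^{-D}$.*

*For $B$-bit integer data one can take $D\le B\,2^{O(n^4)}$.*

*Proof.* We use quantifier elimination in the following form (Basu et al., 2006, Theorem 14.16). Consider a formula over the reals with $O(1)$ free variables, $\omega\le2$ quantifier blocks of at most $v$ variables each, and polynomials of degree at most $d$, where $d\ge2$. It is equivalent to a Boolean combination of sign conditions on polynomials of degree $d^{O(v^\omega)}$. If the input coefficients are $B$-bit integers, the output coefficients are integers of $Bd^{O(v^\omega)}$ bits.

**Part (a).** Let $Z_k:=\{Y\in\mathcal F:\operatorname{rank}Y\le k\}$. Let $\mathcal E$ be the set of pairs $(R,u)\in[1,\infty)^2$ for which there are $X\in\mathcal F$ and $U,V\in\mathbb R^{n\times k}$ with

$$\|X\|_F^2\le nR^2,\qquad R^2\|X-Y\|_F^2\ge1\ \text{ for all }Y\in Z_k,\qquad u^2\|X-UV^\top\|_F^2\le n.$$

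For fixed $R$, the matrices $X\in\mathcal F$ satisfying the first two conditions form a compact set. This set is disjoint from the closed set of matrices of rank at most $k$. Hence $\{u:(R,u)\in\mathcal E\}$ is bounded.

By quantifier elimination, $\mathcal E$ is described by the signs of finitely many nonzero polynomials $P(R,u)$. Regard these as polynomials in $u$. For $D$ large enough and all $R\ge e^D$, their leading coefficients are nonzero, and Cauchy's root bound puts all their roots below $R^D$ in modulus. Membership of $(R,u)$ in $\mathcal E$ is then constant for $u\ge R^D$, so $(R,R^D)\notin\mathcal E$. A matrix $X$ as in (a) satisfies the first and third conditions with $u=R^D$. It must therefore violate the second, which proves (a).

**Parts (b) and (c), and the size of $D$.** Parts (b) and (c) hold after enlarging $D$, which preserves (a). Now suppose the data are $B$-bit integers. With $Y$ written in factored form, the definition of $\mathcal E$ has two quantifier blocks of $O(n^2)$ variables and degree at most $6$. If the resulting polynomials have degree at most $d_0$ and integer coefficients of modulus at most $H$, the root bounds above hold with $D=O(d_0+\log H)\le B2^{O(n^4)}$.

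Let $Q(X)$ be the sum of the squared $r\times r$ minors, so that $(\sigma_1\cdots\sigma_r)^2\le Q\le2^n(\sigma_1\cdots\sigma_r)^2$. The numbers $\min_{Z_r}\|Y\|_F^2$ and $\inf_{\mathcal F}Q$ are endpoints of subsets of $\mathbb R$ defined with one quantifier block of $O(n^2)$ variables and degree $O(n)$. Each is thus a root of a nonzero integer polynomial with coefficients of $B2^{O(n^4)}$ bits. Cauchy's upper and lower bounds on nonzero roots give (b) and (c) with $D$ of the stated size. ∎

#### A.1.2 Proof of Theorem 3.1

*Proof.* Put $\Lambda:=18nD^3$, $\gamma:=1/(9rD^2)$, and $R_0:=e^{\gamma/p}$. For $L\ge\Lambda$ we have $Dp\le\gamma$, $R_0\ge e^D$, and $R_0\ge e^{L/\Lambda}$. Suppose that a depth-$L$ solution $X$ has rank greater than $r$ and $\sigma_1(X)\le R_0$. Let $\eta:=\sigma_{r+1}(X)>0$.

**The surplus singular value is exponentially small.** Since $\mathcal F$ contains no matrix of rank below $r$, Lemma A.1(a) with $k=r-1$ gives $\sigma_r(X)>R_0^{-D}$. Thus $\sigma_i(X)^p\ge1-\gamma D$ for $i\le r$. By Lemma A.1(b),

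$$S_p(X)\le re^{Dp}\le r(1+2\gamma)\le2r.$$

Subtracting the first $r$ terms gives $\eta^p\le r\gamma(D+2)\le1/3$. In particular, $\eta\le e^{-1/p}$.

**Removing it lowers the cost.** Let $R:=\eta^{-1/D}$. Then $R\ge e^{1/(pD)}\ge R_0^{2D}$. Lemma A.1(a) with $k=r$ gives $Y\in\mathcal F$ of rank $r$ with $\|X-Y\|_F<1/R$. Since $\sigma_r(X)\ge R_0^{-D}\ge R^{-1/2}$, we have $\sigma_i(Y)\le(1+R^{-1/2})\sigma_i(X)$ for $i\le r$. Therefore

$$S_p(Y)\le(1+pR^{-1/2})\sum_{i\le r}\sigma_i(X)^p\le\sum_{i\le r}\sigma_i(X)^p+2rp\,\eta^{1/(2D)}.$$

We have $2rp<1$, $p\le1/(2D)$, and $\eta<1$, so the last term is less than $\eta^p$. Hence $S_p(Y)<S_p(X)$, a contradiction. ∎

#### A.1.3 Proof of Theorem 3.2

*Proof.* We first show that $\Delta>0$ is sufficient, and then verify it in each case.

**Sufficiency of $\Delta>0$.** Let $L\ge L^*:=3nD\Lambda^2$, and let $X$ be a depth-$L$ solution. Put $u_i:=p\log\sigma_i(X)$ for $i\le r$. Lemma A.1 gives $\sum_ie^{u_i}\le re^{Dp}\le r+2rDp$ and $\sum_iu_i\ge-Dp$. Hence

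$$\sum_{i\le r}\big(e^{u_i}-1-u_i\big)\le3rDp.$$

Every summand is nonnegative, and the first is at least $u_1^2/2$ if $u_1\ge0$. So $u_1\le\sqrt{6rDp}$, which means $\log\sigma_1(X)\le\sqrt{3rDL}\le L/\Lambda$. Theorem 3.1 now gives $\operatorname{rank}X=r$. The bound on $L^*$ follows from the bound on $D$.

**Case 1.** The set $\mathcal F$ is closed and does not contain $0$, so $\inf_{\mathcal F}\sigma_1>0$.

**Case 2.** Let $r=2$, and suppose that $\sigma_1\sigma_2\to0$ along a sequence in $\mathcal F$. Then $\sigma_2\to0$, so there are matrices $u^{(t)}v^{(t)\top}$ whose observed entries converge to the data. Let $\Gamma$ be the bipartite graph on rows and columns whose edges are the nonzero observations.

Every observed zero lies in a row or column that is isolated in $\Gamma$. Otherwise there are observations $X_{ij}=0$, $X_{ij'}\ne0$, and $X_{i'j}\ne0$. The minor on rows $i,i'$ and columns $j,j'$ is then a nonzero constant on $\mathcal F$, contradicting $\sigma_1\sigma_2\to0$.

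Consider a component of $\Gamma$ that contains an edge. For large $t$, its coordinates in $u^{(t)}$ and $v^{(t)}$ are nonzero. Multiply its row coordinates by a scalar and divide its column coordinates by the same scalar, so that one fixed row coordinate equals $1$. Products along edges are unchanged and have nonzero limits. By connectivity, all coordinates in the component converge.

Take these limits in every such component, and give isolated rows and columns the coordinate $0$. The resulting matrix $uv^\top$ matches every observation, contradicting $r=2$.

**Case 3.** Let $\mathcal Y_j:=\{\mathcal A(X):\operatorname{rank}X\le j\}$, a non-empty semialgebraic set. The set $\partial_j:=\overline{\mathcal Y_j}\setminus\mathcal Y_j$ has dimension strictly less than $\dim\mathcal Y_j$ (Bochnak et al., 1998, Proposition 2.8.13). So $\dim\partial_j<\dim\mathcal Y_k$ for all $j<k$.

The polynomial map $\Phi(U,V):=\mathcal A(UV^\top)$ has image $\mathcal Y_k$. Its Jacobian has maximal rank $\dim\mathcal Y_k$, attained on a dense open set. The image of any non-empty open set therefore has dimension $\dim\mathcal Y_k$. It follows that, for $j<k$, the semialgebraic set $\Phi^{-1}(\partial_j)$ has empty interior and is null.

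Let $(U,V)$ avoid these null sets. We have $r\le k$ and $y\notin\mathcal Y_{r-1}$, so $y\notin\overline{\mathcal Y_{r-1}}$. If $\sigma_r\to0$ along a sequence in $\mathcal F$, truncating the singular value decompositions would put $y$ in $\overline{\mathcal Y_{r-1}}$. Hence $\inf_{\mathcal F}\sigma_r>0$, and $\Delta>0$. ∎

### A.2 Negative results

#### A.2.1 Proof of Theorem 4.1

*Proof.* Write $\rho_k:=k(k-1)^{2/k-1}$ for $k\ge2$.

**Depth two.** The matrix $G:=e_0e_1^\top+e_1e_0^\top$ lies in $\mathcal H_n$ and has $S_1(G)=2$. For any $H=\sum_i\sigma_iu_iv_i^\top$ in $\mathcal H_n$,

$$2=\langle G,H\rangle=\sum_i\sigma_i\,u_i^\top Gv_i\le S_1(H).$$

At a minimizer equality holds, so $u_i=Gv_i$ whenever $\sigma_i>0$. The range of $H$ then lies in that of $G$, and $\operatorname{rank}H=2$.

**Upper bound on the cost.** For $0<s\le1$, let $h_k=s^{k-1}$ for $k<n$. Then $\sigma_1(H)\le n/s$. Each entry of $H$ is within $s^{n-1}$ of the corresponding entry of the rank-one matrix $(s^{i+j-1})_{i,j}$, so $\sigma_2(H)\le ns^{n-1}$. Choosing $T:=s^{-p}=(n-1)^{2/n}$ gives

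$$S_p^*\le n^p\big(T+(n-1)T^{-(n-1)}\big)=n^p\rho_n. \tag{4}$$

**A singular value inequality.** We claim that for each $H\in\mathcal H_n$ there is $k$ with $2\le k\le\operatorname{rank}H$ and

$$\prod_{i=1}^k\sigma_i(H)^{\pi_i}\ge4^{-n},\qquad\text{where }\ \pi_1:=\frac{k-1}{k},\quad\pi_2=\dots=\pi_k:=\frac1{k(k-1)}. \tag{5}$$

If $h_0=0$, the leading $2\times2$ minor equals $-1$, and $k=2$ works.

Otherwise, put $g_i:=4^{i^2}|h_i|$. Choose $t>0$ with $\max_{i\ge1}g_it^i=g_0$, and let $j\ge1$ attain this maximum. Set $k:=j+1$. Since $h_j\ne0$, we have $k\le\operatorname{rank}H$. From $g_1t\le g_0$ we get $t\le|h_0|/4$, and so

$$|h_j|=|h_0|\,t^{-j}4^{-j^2}\ge|h_0|^{1-j}\,4^{j-j^2}.$$

Let $w:=16^jt$. For every $l\ge-j$, the inequality $g_{j+l}t^{j+l}\le g_jt^j$ reads

$$|h_{j+l}|\,w^l\le4^{-l^2}|h_j|.$$

Reverse the columns of the leading $k\times k$ block of $H$, and conjugate by $\operatorname{diag}(1,w,\dots,w^j)$. The result has $(a,b)$ entry $h_{j+a-b}w^{a-b}$. Its diagonal entries equal $h_j$, and the off-diagonal entries of each row have total modulus at most $2|h_j|\sum_{l\ge1}4^{-l^2}\le\frac23|h_j|$. By Gershgorin's theorem, its determinant has modulus at least $(|h_j|/3)^k$. Since also $\sigma_1\ge|h_0|$,

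$$\sigma_1^{j-1}(\sigma_1\cdots\sigma_k)^{1/k}\ge\tfrac13\,4^{j-j^2}\ge4^{-j^2}.$$

Taking $j$th roots proves (5).

**Lower bound on the cost.** The weights $\pi_i$ sum to one, and $\prod_i\pi_i^{-\pi_i}=\rho_k$. The weighted AM–GM inequality and (5) give

$$S_p(H)\ge\prod_{i\le k}\big(\sigma_i^p/\pi_i\big)^{\pi_i}\ge4^{-np}\rho_k\qquad\text{for some }2\le k\le\operatorname{rank}H. \tag{6}$$

**Comparison of the bounds.** Let $\varphi(x):=\log x-(1-2/x)\log(x-1)$, so that $\varphi(k)=\log\rho_k$. To three decimals, its values at $2,\dots,7$ are

$$0.693,\quad0.868,\quad0.837,\quad0.778,\quad0.719,\quad0.666.$$

For $x\ge7$ we have $x^2\varphi'(x)=\frac{x}{x-1}-2\log(x-1)<-2$. As $\varphi(2)-\varphi(7)>1/49$, it follows that

$$\varphi(k)\ge\varphi(n)+1/n^2\qquad\text{for all }n\ge7\text{ and }2\le k<n.$$

If $L\ge4n^3$, then $p\log(n4^n)<2np\le1/n^2$. By (6), every $H$ of rank less than $n$ then has $S_p(H)>n^p\rho_n$, so by (4) it is not optimal.

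Finally, (4) and (6) give $4^{-np}\rho_n\le S_p^*\le n^p\rho_n$, which proves the limit. We have $\rho_n=\frac n{n-1}(n-1)^{2/n}>1$ and $\rho_n\le\rho_7<2$. ∎

#### A.2.2 Auxiliary lemmas: multiplication by completion, and triangular patterns

Our completion problems all have an observed $2\times2$ identity block in the top left corner. We write a completion as

$$X=\begin{pmatrix}I_2&V^\top\\U&W\end{pmatrix},\qquad E:=W-UV^\top,\qquad\delta:=\max_{i,j}|E_{ij}|,\qquad R:=\sigma_1(X)\ge1.$$

The *label* of a row or column is the vector of its first two entries. Each entry of $W$ is within $\delta$ of the inner product of its row and column labels. Each entry of $E$ is a $3\times3$ minor of $X$, so

$$\delta\le R^2\sigma_3(X). \tag{7}$$

Let $\mathcal N$ be a finite set of positive integers containing $1$. Suppose each $d>1$ in $\mathcal N$ comes with a decomposition $d=d'+d''$, where $d',d''\in\mathcal N$. The *circuit on $\mathcal N$* consists of the identity block and the following rows and columns. Entries not mentioned are unobserved.

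- A row $\mathsf F$ with observed label $(1,-1)$.
- For each $d\in\mathcal N$, rows $\mathsf A_d,\mathsf B_d,\mathsf C_d$ with labels $(1,a_d)$, $(b_d,1)$, $(c_d,0)$. The constants are observed, and $a_d,b_d,c_d$ are not.
- For each $d\in\mathcal N$, a *copy column*. It has entry $0$ in row $\mathsf F$, and entry $1$ in rows $\mathsf A_d,\mathsf B_d,\mathsf C_d$.
- For each $d>1$ in $\mathcal N$, a *product column*. It has entries $1,0,1$ in rows $\mathsf A_{d'},\mathsf B_{d''},\mathsf C_d$, respectively.

**Lemma A.2.** *Every completion of a problem containing the circuit satisfies*

$$|a_d-b_d|\le8R^2\delta\quad(d\in\mathcal N),\qquad|a_d+a_{d'}a_{d''}|\le16R^3\delta\quad(d>1).$$

*Conversely, let $|s|\ne1$, and set $a_d=b_d=-(-s)^d$ and $c_d=1+a_d$. Give the copy and product columns of $d$ the labels $(1,1)/c_d$ and $(1,-a_{d''})/c_d$. Then the inner products of the labels match every observation in the circuit.*

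*Proof.* The converse follows by substitution, using $a_d=-a_{d'}a_{d''}$. For the estimates, note that every entry of $X$ has modulus at most $R$, and that

$$\alpha x=1+\varepsilon\ \text{ and }\ \alpha'x=1+\varepsilon'\qquad\Longrightarrow\qquad\alpha-\alpha'=\alpha'\varepsilon-\alpha\varepsilon'. \tag{8}$$

Let $(x,z)$ be the label of a copy column. The four quantities $x-z$, $\ x+a_dz-1$, $\ b_dx+z-1$, and $c_dx-1$ have modulus at most $\delta$. So $(1+a_d)x$, $(1+b_d)x$, and $c_dx$ are within $2R\delta$, $2\delta$, and $\delta$ of $1$. By (8),

$$|a_d-b_d|\le8R^2\delta,\qquad|1+a_d-c_d|\le4R^2\delta.$$

Now let $(x,z)$ be the label of a product column. The quantities $x+a_{d'}z-1$, $\ b_{d''}x+z$, and $c_dx-1$ have modulus at most $\delta$. So $(1-a_{d'}b_{d''})x$ is within $2R\delta$ of $1$, and (8) gives $|1-a_{d'}b_{d''}-c_d|\le4R^2\delta$. The second estimate follows from

$$a_d+a_{d'}a_{d''}=(1+a_d-c_d)+(c_d-1+a_{d'}b_{d''})+a_{d'}(a_{d''}-b_{d''}).\qquad∎$$

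The next lemma uses the determinant argument behind the elliptical potential lemma (Abbasi-Yadkori et al., 2011). It places no restriction on the entries above the diagonal.

**Lemma A.3.** *Let $\alpha,\beta>0$. Suppose that $G\in\mathbb R^{N\times N}$ has $|G_{ii}|\ge\alpha$ for all $i$, and $|G_{li}|\le\beta$ for all $l>i$. Then*

$$\prod_{i=1}^N\Big(1+\frac{\sigma_i(G)^2}{\beta^2}\Big)\ge\Big(\frac{\alpha^2}{N\beta^2}\Big)^N.$$

*Proof.* Let $g_1,\dots,g_N$ be the rows of $G$, and put $\Sigma_i:=\beta^2I+\sum_{l\ge i}g_lg_l^\top$. By the matrix determinant lemma and Cauchy–Schwarz,

$$\frac{\det\Sigma_i}{\det\Sigma_{i+1}}=1+g_i^\top\Sigma_{i+1}^{-1}g_i\ge\frac{G_{ii}^2}{(\Sigma_{i+1})_{ii}}\ge\frac{\alpha^2}{N\beta^2}.$$

Multiply over $i=1,\dots,N$. ∎

#### A.2.3 Proof of Theorem 4.2

*Proof.* We describe the instance, bound its optimal cost, and then show that completions of low rank exceed that bound.

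**The instance.** Let $J\ge2$ be the largest even integer with $306J+3\le n$. Set

$$M:=2^{100J},\qquad K:=(3J+2)M,\qquad d_i:=(J+i)M\quad(1\le i\le J).$$

Take the circuit on

$$\mathcal N:=\{1,2,4,\dots,M\}\cup\{2M,3M,\dots,2JM\},$$

using doubling up to $M$ and the decomposition $iM=(i-1)M+M$ afterwards. Add the following columns, where $t$ and $z_j$ are unobserved.

- An *inversion column* with label $(0,t)$ and entry $1$ in row $\mathsf A_1$.
- For $1\le j\le J$, a *test column* with label $(1,z_j)$. It has entry $0$ in row $\mathsf B_{d_j}$, and entry $1$ in each row $\mathsf A_{d_i}$ with $i+j\ge J+2$. We call these last observations the *triangle*.

Since $|\mathcal N|=102J$, there are $306J+3$ rows and $205J+2$ columns. Pad to size $n\times n$ with observed zeros.

**The minimum rank is three.** Use the labels of Lemma A.2 with $s=0$, and set $t=z_j=0$. The rank-two matrix of inner products has entries in $\{-1,0,1\}$. It matches every observation except the entry $1$ in the inversion column. Correcting that entry gives a completion of rank at most $3$.

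A completion of rank at most $2$ would have $\delta=0$. Lemma A.2 would then give $|a_d|=|a_1|^d$ and $z_j=-a_{d_j}$. The triangle forces $a_1=0$, while the inversion column forces $a_1t=1$. So $r=3$.

**Upper bound on the cost.** For $q,c\ge1$, define

$$\psi(q,c):=\min_{T>0}\big(T+cT^{-q}\big)=(1+1/q)(cq)^{1/(q+1)},\qquad\mu:=\psi(K,J).$$

For $0<s\le1/2$, use the labels of Lemma A.2 together with $t=1/s$ and $z_j=-a_{d_j}$. The rank-two matrix of inner products matches all observations outside the triangle. On the triangle, its errors have modulus $s^{d_i+d_j}\le s^K$. Correcting them gives a completion of rank at most $J+2$, with $\sigma_3\le ns^K$.

The entries of this completion have modulus at most $1/s$ in the inversion column, and at most $4$ elsewhere. So $\sigma_1\le4n/s$ and $\sigma_2\le4n$. With $T=s^{-p}$, its cost is at most $(4n)^p(T+1+JT^{-K})$. Fix $T>1$ at the value attaining $\mu$, so that $s=T^{-1/p}\le1/2$ for small $p$. We obtain

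$$\limsup_{p\downarrow0}S_p^*\le1+\mu. \tag{9}$$

**Two estimates for $\mu$.** With $q:=2JM+5$, we claim that

$$\mu\le1+2M^{-1/2}\le2\qquad\text{and}\qquad\mu<\psi(q,1). \tag{10}$$

For the first, take $T=1+M^{-1/2}$, for which $JT^{-K}\le J2^{-J\sqrt M}\le M^{-1/2}$. For the second, note that $K\ge\frac32(q+1)$ and $JK\le2Jq\le q^{3/2}$. Hence

$$\log\mu\le\frac{1+\log(JK)}K<\frac{1+\log q}{q+1}\le\log\psi(q,1).$$

**Solutions evaluate the circuit accurately.** Suppose, for a contradiction, that there are solutions $X$ of rank at most $J/2$ along a sequence of depths tending to infinity. All limits below are along this sequence, with $n$ fixed. By (9), we may pass to a subsequence on which $\sigma_i(X)^p\to\tau_i$ for every $i$. The identity block gives $\tau_1\ge\tau_2\ge1$, so

$$\tau_1+\sum_{i\ge3}\tau_i\le\mu. \tag{11}$$

By (10), $\tau_1+\tau_3<\psi(q,1)\le\tau_1+\tau_1^{-q}$. Thus $\tau_1^q\tau_3<1$, which implies $R^q\sigma_3(X)\to0$. By (7),

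$$R^3\delta=o(R^{-2JM}).$$

In particular $\delta\to0$.

Put $s:=|a_1|$. The inversion column gives $|a_1t-1|\le\delta$, so eventually $1/(2R)\le s\le R$. Consequently $R^3\delta=o(s^d)$ for every $d\in\mathcal N$. Induction on $d$ using Lemma A.2, together with $|b_{d_j}+z_j|\le\delta$, now yields

$$|a_d|=(1+o(1))s^d,\qquad|z_j|=(1+o(1))s^{d_j}. \tag{12}$$

Pass to a further subsequence on which $s^{-p}\to T$. Then $0<T\le\tau_1$.

**The number $s$ is small.** Let $P$ be the $J\times J$ submatrix of $X$ on the rows $\mathsf A_{d_i}$ and the test columns. Let $G$ be the corresponding submatrix of $E$, so that $G_{ij}=P_{ij}-1-a_{d_i}z_j$. By (12),

$$P_{ij}=1\quad\Longrightarrow\quad|G_{ij}|=(1+o(1))\,s^{(2J+i+j)M}. \tag{13}$$

Apply this at $(i,j)=(2,J)$, which lies in the triangle. With (7), (10), and (11), it gives

$$T^{-K}\le\tau_1^2\tau_3\le\mu^2(\mu-1)\le8M^{-1/2}.$$

Therefore

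$$M\log T\ge\frac{(50J-3)\log2}{3J+2}>8. \tag{14}$$

In particular $T>1$, and $s\to0$.

**Low rank forces large errors on the edge of the triangle.** Adjoining the first row and column of $X$ to $P$ gives the submatrix

$$\begin{pmatrix}1&\mathbf 1^\top\\\mathbf 1&P\end{pmatrix}.$$

Its Schur complement $P-\mathbf 1\mathbf 1^\top$ therefore has rank less than $J/2$. This complement vanishes wherever $i+j\ge J+2$, so its rank is at least the number of its nonzero entries with $i+j=J+1$. Hence $P_{ij}=1$ for at least $N:=J/2$ pairs with $i+j=J+1$.

Choose $N$ such pairs, with rows $i_1<\dots<i_N$, and define $G'_{ab}:=G_{i_a,\,J+1-i_b}$. Entries of $G'$ below the diagonal come from the triangle. By (13), eventually they have modulus at most $2s^K$, while the diagonal entries have modulus at least $s^{K-M}/2$. Lemma A.3 gives

$$\prod_{i=1}^N\Big(1+\frac{\sigma_i(G')^2}{4s^{2K}}\Big)\ge\Big(\frac{s^{-2M}}{16N}\Big)^N. \tag{15}$$

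**These errors cost too much.** We have

$$\begin{pmatrix}I&0\\-U&I\end{pmatrix}X\begin{pmatrix}I&-V^\top\\0&I\end{pmatrix}=\begin{pmatrix}I_2&0\\0&E\end{pmatrix},$$

and both outer factors have operator norm at most $2R$. Eventually $\sigma_1(E)\le1$, and then

$$\sigma_i(G')\le\sigma_i(E)\le4R^2\sigma_{i+2}(X).$$

Substitute this into (15), raise both sides to the power $p/2$, and take the limit:

$$\prod_{i=1}^N\max\big\{1,\ \tau_1^2\,\tau_{i+2}\,T^K\big\}\ge T^{MN}.$$

Now take logarithms. Using $\log\max\{1,x\}\le x$, $\tau_1\le2$, and (14), we get

$$4T^K\sum_{i\ge3}\tau_i\ge\frac J2\,M\log T>4J.$$

Since $\tau_1\ge T$, it follows that

$$\tau_1+\sum_{i\ge3}\tau_i>T+JT^{-K}\ge\mu,$$

contradicting (11). So for all large $L$, every depth-$L$ solution has rank at least $J/2+1$. By the choice of $J$, this exceeds $(n-3)/612\ge n/700$. ∎

#### A.2.4 Proof of Proposition 3.2

*Proof.* Let $M:=2^m$. Take the circuit on $\{1,2,4,\dots,M\}$, and additionally observe $a_1=2$. It has $n=3m+6$ rows and fewer columns, so we pad it with observed zero columns. Lemma A.2 with $s=2$ gives a completion of rank $2$, and the identity block shows that $r=2$.

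Every completion of rank $2$ has $\delta=0$, and hence $|a_M|=2^M$. Its cost is at least $2^{Mp}=2^{2M/L}$, which is at least $4n^2$ when $L\le M/\log_2(2n)$. Filling all unobserved entries with zeros gives a completion of cost at most $n(2n)^p\le2n^2$. So no depth-$L$ solution has rank $2$. ∎
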